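# Simulate the Labels: Optimal Regret Against All VC Classes at Once in a Computationally Bounded World

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voitovych, Shetty, Golowich and Rakhlin showed that a given VC class can be learned online whenever the covariates come from a polynomial-time process. Their learner needs noiseless labels and an ERM oracle for the class. Their agnostic results need conditional sampling, which is cryptographically hard in general. We show that all three requirements disappear if the learner simulates the mechanism that produces the *labels*. From $N$ forward runs of this mechanism, one algorithm attains agnostic regret $O(\sqrt{dT}+TN^{-1/(16d)})$ on every covariate sequence, simultaneously against every class of every VC dimension $d$. It is never told the class. We extend the bound to inexact simulators and prove that each term is necessary, up to the constant in the exponent. Consequently, for each $d$, a single polynomial-time learner has $O(\sqrt T)$ regret against all classes of VC dimension $d$, including uncomputable ones, under every label mechanism that runs in bounded polynomial time. No complexity assumption is used. In contrast, if only the covariates are computationally bounded, agnostic learning is possible exactly when infinitely-often one-way functions do not exist.

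## 1 Introduction

On independent data, a class of VC dimension $d$ can be learned with cumulative excess error $O(\sqrt{dT})$. On arbitrary sequences, even thresholds cannot be learned [20]. Voitovych, Shetty, Golowich and Rakhlin [1] proposed closing this gap with the belief that nature is an efficient computation, which a learner can imitate. They proved that a simulator of the covariates restores VC theory for noiseless labels, and that one universal simulator serves every process with a given polynomial running time.

For noisy labels their results stop short of this goal. They show that unconditional samples of the covariates cannot prevent linear regret. Conditional samples do prevent it, but conditioning a program on its past output can require inverting a one-way function. The belief that nature is efficient only entitles us to run it forward. We therefore ask:

> *Is running nature forward enough for agnostic learning?*

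Nature has two parts: one produces the covariates, and the other labels them. We simulate the second. A label simulator might draw a large neural network from a prior and evaluate it, or run a physical model with random parameters and hidden state. It may have far more than $T$ random parameters, so that no simulated run resembles the real one and posterior inference is infeasible. Our main finding is that posterior inference is unnecessary.

> *Polynomially many forward runs of the label mechanism give the regret of independent data, against all classes of bounded VC dimension at once.*

**Notation.** Labels lie in $\{\pm1\}$. Logarithms and KL divergences are binary, and $\ln$ is the natural logarithm. Boldface denotes sequences, and $\lesssim$ hides universal constants. Throughout, $T\ge2$, and $d\ge1$ is an integer upper bound on the VC dimension of the comparator class.

## 2 Our Framework and Contributions

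Nature draws $(\mathbf X,\mathbf Y)$ from an arbitrary law on $(\mathcal X\times\{\pm1\})^T$, independently of the learner's coins. In round $t$ the learner sees $X_t$, chooses $a_t\in[-1,1]$, predicts a random sign with mean $a_t$, and then sees $Y_t$. Put
$$\mathbf{Reg}(\mathcal F,T)=\max_{f\in\mathcal F}\ \frac12\sum_{t=1}^T Y_t\,\big(f(X_t)-a_t\big).$$
Its expectation is the expected number of mistakes beyond those of the best $f\in\mathcal F$ in hindsight. This is the objective of [1].

A *label mechanism* draws a hidden seed $\omega$ and answers $M_t(\omega,x_1,\dots,x_t)$ in round $t$. Write $Q_{\mathbf x}$ for the law of its answers on input $\mathbf x$. One example is a ground truth function drawn from a prior. Mechanisms may also have noise, memory and drift.

**Assumption 1 (Label simulator access).** The learner can start independent runs of a label mechanism, feed them covariates and read their answers. It cannot inspect seeds, evaluate probabilities or condition a run.

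Let $Q^\star_{\mathbf x}$ be the true law of $\mathbf Y$ given $\mathbf X=\mathbf x$. The *error* of the simulator is
$$D=\mathbb E\,\mathsf{KL}\big(Q^\star_{\mathbf X}\,\|\,Q_{\mathbf X}\big).$$
If nature runs the same mechanism with seed $\omega^\star$, then $D\le I(\omega^\star;\mathbf X)$ by data processing. In particular, $D=0$ for every covariate sequence chosen independently of the seed. Such a sequence need not be random, simulable or computable.

**One learner for all classes.** Our main result uses no access to $\mathcal F$.

**Informal Theorem 2.1 (Theorems 3.1 and 3.5).** *One algorithm, using $N$ runs and $O(N^2T)$ arithmetic operations, satisfies*
$$\mathbb E\,\mathbf{Reg}(\mathcal F,T)\lesssim\sqrt{(d+D)T}+TN^{-1/(16d)}+\frac{TD}{\log N}$$
*for every $d$ and every $\mathcal F$. For $N\ge T$, this is optimal among learners that are not told $\mathcal F$, up to the constant $16$ and the trivial bound $T$.*

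For comparison, rejection sampling from $N$ runs can condition on about $\log N$ labels. Restarting it in blocks of that length leads to regret of order $T\sqrt{d/\log N}$, so it needs exponentially many runs to reach $\sqrt{dT}$. We need $T^{8d}$.

**A computationally bounded world.** If the label mechanism is efficient, the learner need not be given it.

**Informal Theorem 2.2 (Theorem 4.1).** *For each polynomial $p$ and each $d$, one algorithm runs in time $\operatorname{poly}(T^d,p(T))$, uses no oracle, and has regret $O(\sqrt{(d+K)T}+2^K)$. This holds for every covariate sequence, every $p$-time label mechanism with a $K$-bit program, and every class of VC dimension at most $d$.*

Only the program counts toward $K$; the parameters that it draws at random do not. The guarantee averages over those parameters, whereas [1] allows a worst-case target from a known class. Theorem 4.2 covers both situations. It allows efficient covariates, a worst-case target and any efficient corruption of its labels, and so extends the universal learner of [1] to the agnostic setting.

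Two further results mark the limits. Exponentially secure pseudorandom functions make the running time $T^{\Theta(d)}$ necessary (Theorem 4.3). The computational bound on the labels can be dropped if and only if infinitely-often one-way functions do not exist (Theorem 4.4).

| Exact simulator | Other component | Comparator | Regret | Reference |
|---|---|---|---|---|
| Covariates, unconditional | Realizable labels | One class, ERM oracle | $O(d\log T)$ | [1, Thm. 3.1] |
| Covariates, unconditional | Any target function | Thresholds | $\Omega(T)$ | [1, Thm. 3.5] |
| Covariates, conditional | Any target function | One class, ERM oracle | $O(\sqrt{dT})$ | [1, Thm. 4.1] |
| Labels, unconditional | Any covariates | All classes, no oracle | $O(\sqrt{dT})$ | Theorem 3.1 |

*Table 1: Guarantees with polynomially many simulator calls, for fixed $d$.*

## 3 Learning with Label Simulators

### 3.1 All VC Classes Are Learnable at Once

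**Theorem 3.1.** *Let $N\ge2$. Algorithm 1 uses fewer than $N$ runs of the simulator and $O(N^2T)$ arithmetic operations on rationals of polynomial length. For every law of $(\mathbf X,\mathbf Y)$, every $d\ge1$ and every class $\mathcal F$ of VC dimension at most $d$,*
$$\mathbb E\,\mathbf{Reg}(\mathcal F,T)\lesssim\sqrt{(d+D)T}+TN^{-1/(16d)}+\frac{TD}{\log N}.$$

With an exact simulator and $N=T^k$, the regret is $O(\sqrt{dT})$ for all $d\le k/8$. For all larger $d$, the same execution has regret $O(\sqrt{dT}+T^{1-k/(16d)})$.

### 3.2 Proof Sketch for Theorem 3.1

The learner places the real label sequence at a random position among simulated ones. It then predicts the resulting $N\times T$ array one column at a time, from top to bottom. Row $i$ keeps a history $h_t^i=(z_1^i,\dots,z_t^i)\in\mathbb R^{2t}$ of its residuals. Histories are compared through the kernel
$$\kappa(h,h')=\Big(1-\frac{\langle h,h'\rangle}{16T}\Big)^{-1}.$$

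> **Algorithm 1.** Draw $I$ uniformly from $[N]$. Row $I$ receives the real labels. Each other row receives the labels of an independent simulator run on the real covariates.
>
> In round $t$, observe $X_t$. Then, for $i=1,\dots,N$ in order:
>
> 1. Compute $(\alpha,\beta)=\sum_{r<i}\kappa(h^i_{t-1},h^r_{t-1})\,z^r_t$.
> 2. Choose a forecast $p^i_t$ and an action $a^i_t$:
>    - if $\alpha+\beta\ge0$, set $p^i_t=a^i_t=1$;
>    - otherwise, if $\alpha-\beta\le0$, set $p^i_t=a^i_t=-1$;
>    - otherwise, set $p^i_t=0$ and let $a^i_t$ be a multiple of $1/N$ nearest to $-\alpha/\beta$.
> 3. If $i=I$, play $a_t=a^i_t$.
> 4. Read the label $y^i_t$ and set $z^i_t=(y^i_t-p^i_t)\,(1,a^i_t)$.

In the third case, $\alpha+\beta<0<\alpha-\beta$, so $-\alpha/\beta\in(-1,1)$. Hence $a^i_t\in[-1,1]$, $\|z^i_t\|^2\le8$ and $0<\kappa\le2$.

The choice in step 2 ensures $p^i_t(b-a^i_t)\le0$ for both signs $b$. On covariates $\mathbf x$, the regret of row $i$ to a function $f$ is therefore bounded by a linear function of its history:
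$$\sum_{t}y^i_t\big(f(x_t)-a^i_t\big)\le\langle u_f,h^i_T\rangle,\qquad u_f=\big((f(x_t),-1)\big)_{t\le T}.\tag{1}$$

The next three lemmas hold for **every** array of labels. Write $\widehat{\mathbb E}$ for the average over rows and $\|\cdot\|_j$ for the corresponding $L_j$ norm. An unadorned $\|\cdot\|$ is Euclidean.

First, each new residual is nearly uncorrelated with every power of every linear function of the past.

**Lemma 3.2.** *For all $t$, integers $m\ge0$, $v\in\mathbb R^{2(t-1)}$ and $w\in\mathbb R^2$,*
$$\Big|\widehat{\mathbb E}\big[\langle v,h_{t-1}\rangle^m\langle w,z_t\rangle\big]\Big|\le\big(4\sqrt T\,\|v\|\big)^m\,\|w\|\sqrt{20/N}.$$

The residuals of the Bayes predictor would form a martingale difference sequence. Ours need not, and the bound above grows exponentially with $m$. Nevertheless it is enough to recover the martingale moment inequality in all directions at once.

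**Lemma 3.3.** *For every even $j\ge2$ and every $u\in\mathbb R^{2T}$,*
$$\|\langle u,h_T\rangle\|_j\le10\,\|u\|\big(\sqrt j+\sqrt T\,N^{-1/(2j)}\big).$$

The class enters only now. Chaining over a VC class converges once $4d$ moments are controlled.

**Lemma 3.4.** *Let $W_i$ be the positive part of the regret of row $i$ to a class of VC dimension at most $d$. For every even $j\ge4d$,*
$$\|W\|_j\lesssim\sqrt{jT}+TN^{-1/(2j)}.$$

If $D=0$, the array is independent of $I$, so the real row inherits this bound. If $D>0$, we choose the moment $j$ according to the realized likelihood ratio. Appendix B has the details.

### 3.3 Limitations of Label Simulators

**Theorem 3.5.** *Let $1\le d\le T$, $0\le D\le T$ and $N\ge2$. For every learner that uses at most $N$ runs and is not told the class, there is an instance with VC dimension at most $d$ and simulator error at most $D$ on which*
$$\mathbb E\,\mathbf{Reg}(\mathcal F,T)\gtrsim\min\Big\{T,\ \sqrt{(d+D)T}+T(NT)^{-1/d}+\frac{TD}{\log N}\Big\}.$$

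Above regret $T^{3/4}$, a different kernel nearly closes the gap in the exponent.

**Proposition 3.6.** *Let $D=0$ and $d\ge2$. Run Algorithm 1 with the kernel $\exp(\eta\langle h,h'\rangle)$, where $\eta=\frac18\sqrt{\ln N/T}$. Then*
$$\mathbb E\,\mathbf{Reg}(\mathcal F,T)\lesssim T^{3/4}(\ln N)^{1/4}+TN^{-1/(d+1)}.$$

Thus for $N=T^k$ with $k\ge1$ and $d\ge4k$, the optimal exponent of $T$ lies between $1-\frac{k+1}{d}$ and $1-\frac{k}{d+1}$. We do not determine the best constant in the exponent when the regret is near $\sqrt T$.

## 4 Learning in a Computationally Bounded World

### 4.1 Universal Agnostic Learners

Fix a universal Turing machine and a time-constructible bound $p$. A label mechanism is *$p$-time* if it is a randomized program that receives $1^T$, reads the covariates in order, and answers each before receiving the next, using at most $p(T)$ steps in total. Its description length is the length $K\ge1$ of the program.

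**Theorem 4.1.** *For each $N\ge2$, there is an algorithm that runs in time $\operatorname{poly}(N,T,p(T))$, uses no oracle, and satisfies the following. Take any law of $(\mathbf X,\mathbf Y)$ and any $p$-time mechanism, with description length $K$ and error $D$. For every class $\mathcal F$ of VC dimension at most $d$,*
$$\mathbb E\,\mathbf{Reg}(\mathcal F,T)\lesssim\sqrt{(d+K+D)T}+TN^{-1/(16d)}+\frac{TD}{\log N}+2^K.$$

Next we return to the model of [1], in which the target may have no short description. Let $\mathcal H$ be a known class of VC dimension at most $s$, where $s\ge1$. Suppose that:

- the covariate process is $p$-time samplable, with time-bounded Kolmogorov complexity $K_0$ in the sense of [1, Section 5.1];
- the target $f^\star\in\mathcal H$ is arbitrary and fixed in advance;
- the observed labels come from a $p$-time mechanism of description length $K$, with independent coins, which reads $(X_t,f^\star(X_t))$ in round $t$.

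The mechanism may corrupt any number of labels, in a way that depends on the whole past.

**Theorem 4.2.** *Given a realizable ERM oracle for $\mathcal H$, one algorithm runs in time $\operatorname{poly}(N,T^s,p(T))$ and satisfies, for every such nature and every class $\mathcal F$ of VC dimension at most $d$,*
$$\mathbb E\,\mathbf{Reg}(\mathcal F,T)\lesssim\sqrt{(d+K+s\log T)\,T}+TN^{-1/(16d)}+2^K+s\,K_0^2\,2^{K_0}.$$

Taking $\mathcal F=\mathcal H$ and $N=T^{8s}$ gives agnostic regret $O(\sqrt{sT\log T})$ for each fixed nature, in time $\operatorname{poly}(T^s,p(T))$. The universal learner of [1] treats the mechanism that copies $f^\star(X_t)$. In that special case it has the better rate $O(\log T)$.

### 4.2 Cryptographic Limits

Call a function family $G_\omega:\{0,1\}^\ell\to\{0,1\}^\ell$, with $\ell$-bit keys and evaluation time $\operatorname{poly}(\ell)$, *exponentially secure* if the following holds for some $c>0$ and all large $\ell$. No oracle circuit of size $2^{c\ell}$ distinguishes it from a random function with advantage $1/10$.

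**Theorem 4.3.** *If such a family exists, then there are a polynomial-time label mechanism and a constant $C$ with the following property. Let a learner run in time $T^k$, where $k\ge1$, without being told the class. For every $d\ge Ck$ and all large $T$, some covariate sequence and some class of VC dimension at most $d$ force expected regret at least $T^{1-Ck/d}$.*

Finally, one might hope to bound only the covariates and allow an arbitrary labeling function. A polynomial-time function is *infinitely-often one-way* if no probabilistic polynomial-time algorithm inverts it with inverse-polynomial probability on all large input lengths. In the next statement, covariates may carry auxiliary bits, which thresholds ignore.

**Theorem 4.4.** *Let $Y_t=f^\star(X_t)$, where $f^\star$ is an arbitrary fixed function. The following are equivalent.*

1. *Infinitely-often one-way functions do not exist.*
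2. *For every polynomial $p$ and every VC class with a polynomial-time agnostic ERM algorithm, some polynomial-time learner has expected regret $O(\sqrt T)$ for every $p$-time samplable process and every $f^\star$. The constant may depend on the process and the class.*
3. *For every polynomial $p$, some polynomial-time learner has, for every such process and every $f^\star$, expected regret at most $T/10$ against thresholds for all large $T$.*

## 5 Related Work

**Beyond-worst-case online learning.** The closest work is [1], from which we take the question, the notion of regret and the two covariate-side tools used in Theorem 4.2. Splitting by the size of the likelihood ratio, and the rare-sequence example behind the term $TD/\log N$, also follow ideas in that paper. Transductive learners [15] and smoothed learners, including the recent one of [14], restrict the covariates and access the class through an oracle. Theorem 3.1 does neither.

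**Defensive forecasting.** Steps 1 and 2 of Algorithm 1 adapt the K29 method of Vovk, Takemura and Shafer [2], and Lemma 3.2 is its usual guarantee. The kernel is known from learning halfspaces [6]. Inequality (1) is the usual passage from calibration and multiaccuracy to loss minimization [5]. Recent kernel forecasters [3, 4] control tests on the covariates that lie in a prescribed kernel space. We instead run the forecaster across simulated worlds and apply the kernel to its own residual histories. The kernel never sees a covariate, which is why the guarantee covers all classes. The moment recursion in Lemma 3.3 is modeled on Rio's proof of martingale moment bounds [7]. Inserting the real row at random is a standard exchangeability device.

**Bayesian and universal prediction.** Haussler, Kearns and Schapire [9] bound the mistakes of Bayesian prediction by the VC dimension, given the posterior. Hirahara and Nanashima [11] make universal prediction efficient when one-way functions do not exist. Li and Teng [12] study predictors that are assumed to approximate the Solomonoff predictor in training loss. Sharan, Kakade, Liang and Valiant [10] show that short windows suffice when the past carries little information about the future, with a sample cost exponential in the window length. Prior-fitted networks [13] train predictors on forward samples from a prior, which is the access in Assumption 1.

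**Multitask learning.** Lemma 3.4 is also a worst-case regret bound for $N$ tasks that share covariates and reveal their labels in a fixed order within each round. Unlike the framework of Baxter [21], it needs no family of candidate classes.

## References

[1] S. Voitovych, A. Shetty, N. Golowich, A. Rakhlin. Learning with simulators: No regret in a computationally bounded world. arXiv:2606.13576, 2026.

[2] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. AISTATS, 2005.

[3] C. Dwork, C. Hays, N. Immorlica, J. C. Perdomo, P. Tankala. From fairness to infinity: Outcome-indistinguishable (omni)prediction in evolving graphs. arXiv:2411.17582, 2024.

[4] G. Farina, J. C. Perdomo. Defensive generation. arXiv:2602.21390, 2026.

[5] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.

[6] S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. SIAM J. Comput., 2011.

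[7] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab., 2009.

[8] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory Ser. A, 1995.

[9] D. Haussler, M. Kearns, R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. Machine Learning, 1994.

[10] V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. STOC, 2018.

[11] S. Hirahara, M. Nanashima. Learning in Pessiland via inductive inference. FOCS, 2023.

[12] Q. Li, S.-H. Teng. Approximate Solomonoff induction: On the robustness of learned universal predictors. arXiv:2610.29289, 2026.

[13] S. Müller, N. Hollmann, S. Pineda Arango, J. Grabocka, F. Hutter. Transformers can do Bayesian inference. ICLR, 2022.

[14] S. Voitovych, A. Block, A. Rakhlin, A. Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.

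[15] S. Kakade, A. T. Kalai. From batch to transductive online learning. NIPS, 2005.

[16] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[17] R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. FOCS, 1989.

[18] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.

[19] M. Naor. Bit commitment using pseudorandomness. J. Cryptology, 1991.

[20] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[21] J. Baxter. A model of inductive bias learning. JAIR, 2000.

## A Further Preliminaries

**Fact A.1 (Packing [8]).** If $U\subseteq\{\pm1\}^T$ has VC dimension at most $d$ and $0<\varepsilon\le1$, then $U$ contains a net of Hamming radius $\varepsilon T$ and size at most $e(d+1)(2e/\varepsilon)^d\le(30/\varepsilon)^d$.

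**Fact A.2 (Exponential weights [16]).** For losses in $[0,1]$, exponential weights with rate $\eta$ has regret at most $\ln(1/w)/\eta+\eta T/8$ to an expert of prior weight $w$, on every loss sequence.

**Fact A.3 (Universal distribution [1, Section 5.1]).** There is a law $\mu^T$, samplable in time $\operatorname{poly}(p(T))$, with the following property. The first $T$ covariates of any $p$-time samplable process of complexity $K_0$ have law at most $\Lambda\mu^T$ pointwise, where $\Lambda=O(K_0^22^{K_0})$.

**Fact A.4 (Covers [1, Lemma 3.2]).** Let $\mathcal H$ have VC dimension at most $s$. From $n$ samples of a law $\mu$ on $\mathcal X^T$, in time $n^{O(s)}$ with a realizable ERM oracle, one can build a set $\mathcal G$ of at most $(n+1)^s$ functions with the following property. For each $f\in\mathcal H$ and an independent $\mathbf X\sim\mu$,
$$\mathbb E\min_{g\in\mathcal G}\#\{t:g(X_t)\ne f(X_t)\}\lesssim sT/n.$$

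**Fact A.5 ([17, 18], in their standard infinitely-often forms).** Suppose that infinitely-often one-way functions do not exist. Then, for every polynomial-time samplable pair $(A,B)$ and every inverse polynomial $\delta$, a polynomial-time algorithm samples $B$ given $A$ with average total variation error at most $\delta$, on all large lengths. If they do exist, there is a polynomial-time generator $G:\{0,1\}^n\to\{0,1\}^{3n}$ that no probabilistic polynomial-time algorithm distinguishes from uniform with constant advantage for all large $n$.

We also use the standard smoothness of the squared $L_j$ norm.

**Lemma A.6.** *Let $j\ge2$ be even, and let $S,\xi$ be real functions on the rows with $\|S\|_j>0$. Then*
$$\|S+\xi\|_j^2\le\|S\|_j^2+2\|S\|_j^{2-j}\,\widehat{\mathbb E}[S^{j-1}\xi]+(j-1)\|\xi\|_j^2.$$

*Proof.* Put $V=S+\tau\xi$ and $\phi(\tau)=\|V\|_j^2$. Wherever $V\not\equiv0$, we have $\phi'=2\|V\|_j^{2-j}\,\widehat{\mathbb E}[V^{j-1}\xi]$ and
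$$\phi''=2(j-1)\|V\|_j^{2-j}\,\widehat{\mathbb E}[V^{j-2}\xi^2]-2(j-2)\|V\|_j^{2-2j}\big(\widehat{\mathbb E}[V^{j-1}\xi]\big)^2.$$
By Hölder's inequality, $\phi''\le2(j-1)\|\xi\|_j^2$. If $V\equiv0$ for some $\tau$, then $\phi$ is quadratic with $\phi''=2\|\xi\|_j^2$. In either case Taylor's theorem gives the claim. ∎

## B Proofs from Section 3

### B.1 Proof of Theorem 3.1

*Proof of Lemma 3.2.* Fix $t$ and $i$. We have
$$\langle z^i_t,(\alpha,\beta)\rangle=(y^i_t-p^i_t)(\alpha+\beta a^i_t).$$
In the first two cases of step 2, this is nonpositive for either label. In the third, $|y^i_t-p^i_t|=1$ and $|\alpha+\beta a^i_t|\le|\beta|/(2N)$. In all cases,
$$\langle z^i_t,(\alpha,\beta)\rangle\le|\beta|/(2N).\tag{2}$$
Since $|\beta|\le4N$, the right side is at most $2$. Consider
$$\Gamma=\sum_{i,r}\kappa(h^i_{t-1},h^r_{t-1})\langle z^i_t,z^r_t\rangle.$$
The diagonal terms contribute at most $16N$. By (2), the others contribute at most $4N$. Expanding the kernel as a geometric series gives
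$$\sum_{m\ge0}(16T)^{-m}\Big\|\sum_i(h^i_{t-1})^{\otimes m}\otimes z^i_t\Big\|^2=\Gamma\le20N.$$
All terms are nonnegative, so $\|\widehat{\mathbb E}[h_{t-1}^{\otimes m}\otimes z_t]\|\le(4\sqrt T)^m\sqrt{20/N}$ for each $m$. Take the inner product with $v^{\otimes m}\otimes w$. ∎

*Proof of Lemma 3.3.* Assume $\|u\|=1$, and write $u=(u_1,\dots,u_T)$ with $u_t\in\mathbb R^2$. Let $\xi_t=\langle u_t,z_t\rangle$ and $S_t=\xi_1+\dots+\xi_t$. Then $|\xi_t|\le\sqrt8\,\|u_t\|$. Put $R=5\sqrt T\,N^{-1/(2j)}$.

Apply Lemma 3.2 with $m=j-1$, $v=(u_1,\dots,u_{t-1})$ and $w=u_t$. Since $\sum_t\|u_t\|\le\sqrt T$,
$$\sum_t\big|\widehat{\mathbb E}[S_{t-1}^{j-1}\xi_t]\big|\le(4\sqrt T)^{j-1}\sqrt{20T/N}\le R^j.\tag{3}$$

Let $t_0$ be the last time at which $\|S_{t_0}\|_j\le R$. It exists because $S_0=0$. If $t_0=T$ we are done. Otherwise $\|S_{t_0+1}\|_j\le R+\sqrt8$. For $t\ge t_0+2$ we have $\|S_{t-1}\|_j>R$, so Lemma A.6 gives
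$$\|S_t\|_j^2\le\|S_{t-1}\|_j^2+2R^{2-j}\big|\widehat{\mathbb E}[S_{t-1}^{j-1}\xi_t]\big|+8(j-1)\|u_t\|^2.$$
Summing over these $t$ and using (3),
$$\|S_T\|_j^2\le(R+\sqrt8)^2+2R^2+8(j-1)\le4R^2+8(j+1).$$
Hence $\|S_T\|_j\le2R+10\sqrt j$. ∎

*Proof of Lemma 3.4.* Let $U\subseteq\{\pm1\}^T$ be the set of labelings of $\mathbf x$ by the class. By Fact A.1, choose nets $U_\ell\subseteq U$ of radius $4^{-\ell}T$, with $|U_0|=1$ and $|U_\ell|\le(30\cdot4^\ell)^d$. Once $4^{-\ell}T<1$, we have $U_\ell=U$.

Give each $f\in U_\ell$ a nearest parent $f'\in U_{\ell-1}$. Define
$$V_0=\{u_f:f\in U_0\},\qquad V_\ell=\{u_f-u_{f'}:f\in U_\ell\}\quad(\ell\ge1).$$
Every vector in $V_\ell$ has norm at most $4\cdot2^{-\ell}\sqrt T$. Every $u_f$ is a sum of one vector from each level, up to the first level of radius below $1$.

Let $B=10(\sqrt j+\sqrt T\,N^{-1/(2j)})$. Bounding the $j$-th power of a maximum by the sum of the $j$-th powers, Lemma 3.3 yields
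$$\Big\|\max_{v\in V_\ell}|\langle v,h_T\rangle|\Big\|_j\le|V_\ell|^{1/j}\cdot4\cdot2^{-\ell}\sqrt T\,B.$$
Since $j\ge4d$, we have $|V_\ell|^{1/j}\le30^{1/4}2^{\ell/2}$. By (1) and the triangle inequality,
$$\|W\|_j\lesssim\sqrt T\,B\sum_{\ell\ge0}2^{-\ell/2}\lesssim\sqrt T\,B.\qquad∎$$

*Proof of Theorem 3.1.* Maintaining the inner products of the histories costs $O(N^2)$ operations per round. They are multiples of $N^{-2}$ of magnitude at most $8T$, so all numbers in the algorithm have polynomial length.

Assume $D<\infty$. Let $\mathbb E_0$ refer to the experiment in which $\mathbf X$ has its true law and $\mathbf Y\sim Q_{\mathbf X}$. In this experiment, given $\mathbf X$, the rows are i.i.d. and the array is independent of $I$. All actions are deterministic functions of the array. Hence the real row's value $W_I$ satisfies $\mathbb E_0W_I^j=\mathbb E_0\widehat{\mathbb E}\,W^j$. By Lemma 3.4, for a universal constant $C_0$ and all even $j\ge4d$,
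$$\mathbb E_0W_I^j\le C_0^j\big((jT)^{j/2}+T^jN^{-1/2}\big).\tag{4}$$

The true experiment has density $\rho=Q^\star_{\mathbf X}(\mathbf Y)/Q_{\mathbf X}(\mathbf Y)$ with respect to this one. Define
$$\lambda=\max\{d,\lceil\log\rho\rceil\},\qquad r_l=2C_0\big(\sqrt{4lT}+TN^{-1/(16l)}\big).$$
For $w\ge0$ and $r>0$, we have $w\le r+w^j/r^{j-1}$. Also $\rho\le2^l$ on the event $\lambda=l$. Therefore
$$\mathbb EW_I\le\mathbb E\,r_\lambda+\sum_{l\ge d}2^l\,\frac{\mathbb E_0W_I^{4l}}{r_l^{4l-1}}.\tag{5}$$
By (4), the $l$-th summand is at most $2C_0\,2^{-3l}\big(\sqrt{4lT}+TN^{-1/4}\big)$. The sum is thus $O(\sqrt T+TN^{-1/4})$.

It remains to bound $\mathbb E\,r_\lambda$. The function $x\ln x-x+1$ is nonnegative, and it is at least $\frac14x\ln x$ for $x\ge2$. Its expectation at $\rho$ under $\mathbb E_0$ is $D\ln2$. Consequently $\mathbb E[\log\rho\cdot\mathbf 1\{\rho>2\}]\le4D$. When $\lambda>d$, we have $\rho>2$ and $\lambda\le2\log\rho$, so
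$$\mathbb E[\lambda\,\mathbf 1\{\lambda>d\}]\le8D.$$
Jensen's inequality gives $\mathbb E\sqrt\lambda\le\sqrt{d+8D}$. Using $e^{-x}\le1/x$ on the event $\lambda>d$ gives
$$\mathbb E\,N^{-1/(16\lambda)}\le N^{-1/(16d)}+\frac{128D}{\ln N}.$$
Substituting these bounds into (5) proves the theorem. ∎

### B.2 Proof of Theorem 3.5

**Lemma B.1.** *Let $0<\theta\le\frac18(mT)^{-1/d}$.*

*(a) Let a random $m\times T$ sign matrix have independent columns. Suppose that each entry is $+1$ with probability $\theta$, and that any $d+1$ entries in a column are independent. With probability at least $63/64$, its rows form a class of VC dimension at most $d$.*

*(b) Suppose $\theta T\ge16$. If the labels are i.i.d., equal to $+1$ with probability $\theta$, and independent of the learner's other information, then the learner makes at least $\theta T/2$ mistakes with probability at least $3/4$.*

*Proof.* (a) If $d+1$ columns are shattered, there are $d+1$ distinct rows, the $k$-th of which is $+1$ on all of these columns except the $k$-th. By a union bound, this has probability at most $(Tm\theta^d)^{d+1}\le1/64$.

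(b) Each round is a mistake with conditional probability at least $\theta$. The number of mistakes therefore stochastically dominates $\mathrm{Bin}(T,\theta)$. Apply Chebyshev's inequality. ∎

*Proof of Theorem 3.5.* Let $X_t=t$, and use mechanisms that ignore their inputs. It suffices to force each of four terms separately. When an instance is random, averaging supplies a fixed one.

*The term $\sqrt{dT}$.* Let real and simulated labels be uniform. Let $\mathcal F$ consist of the functions constant on each of $d$ nearly equal blocks. The learner errs $T/2$ times in expectation. The majority label of each block gains $\Omega(\sqrt{T/d})$ over half the block.

*The term $\sqrt{DT}$.* Draw $f$ uniformly from $\{\pm1\}^T$ and let $\mathcal F=\{f\}$. The simulator is uniform. Real labels agree with $f$ independently with probability $(1+\gamma)/2$, where $\gamma=\sqrt{D/(2T)}$. The simulator error is at most $T\log(1+\gamma^2)\le D$. Averaged over $f$, the labels are uniform, so the expected regret is $\gamma T/2$.

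*The term $TD/\log N$.* With the same $f$ and $\mathcal F$, let $q=\min\{1,D/\log(2N)\}$ and
$$Q=\tfrac1{2N}\delta_f+\big(1-\tfrac1{2N}\big)\mathrm{Unif},\qquad Q^\star=q\,\delta_f+(1-q)\,Q.$$
By convexity, the error is at most $q\log(2N)\le D$. When nature takes the uniform branch, the expected regret is zero. When it takes the branch $\delta_f$, which has probability at least $q$, the regret counts the mistakes. Independently, with probability at least $1/2$, no simulator run takes the branch $\delta_f$, and then the learner errs $T/2$ times in expectation. The expected regret is at least $qT/4$.

*The term $T(NT)^{-1/d}$.* Let $m=2N$ and $\theta=\frac18(mT)^{-1/d}$. If $\theta T<16$, the first term already suffices. Otherwise draw a matrix as in Lemma B.1, with fully independent entries. Its rows form $\mathcal F$. Nature and each simulator run output an independent uniformly chosen row, so the simulator is exact and the comparator makes no mistakes.

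With probability at least $1/2$, the real row index differs from all simulated indices. Given such indices, Lemma B.1(b) applies. Thus, with probability at least $3/8-1/64$, the VC dimension is at most $d$ and the learner makes at least $\theta T/2$ mistakes. Some matrix of VC dimension at most $d$ therefore forces expected regret $\Omega(\theta T)$. ∎

### B.3 Proof of Proposition 3.6

We may assume $\ln N\le T$ and $30N^{-1/(d+1)}\le1$, since otherwise the claim is trivial. Inequalities (1) and (2) hold for any kernel.

Fix $i\ge2$ and put $\Phi_t=\sum_{r<i}\exp(\eta\langle h^i_t,h^r_t\rangle)$. In round $t$ we have $|\beta|\le2\Phi_{t-1}$ and $|\eta\langle z^i_t,z^r_t\rangle|\le8\eta\le1$. By (2) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$,
$$\Phi_t\le(1+\eta/N+64\eta^2)\,\Phi_{t-1}.$$
Since $\Phi_0\le N$, any two distinct rows satisfy
$$\langle h^i_T,h^r_T\rangle\le\Delta:=16\sqrt{T\ln N}+T/N.$$
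Hence every set $A$ of rows satisfies $\|\sum_{i\in A}h^i_T\|\le\sqrt{8T|A|}+|A|\sqrt\Delta$.

Take the sets $V_\ell$ from the proof of Lemma 3.4. Partition the rows according to the vector $v\in V_\ell$ that maximizes $\langle v,h^i_T\rangle$. The last bound and Cauchy–Schwarz give
$$\widehat{\mathbb E}\max_{v\in V_\ell}\langle v,h_T\rangle\le4\cdot2^{-\ell}\sqrt T\Big(\sqrt{8T|V_\ell|/N}+\sqrt\Delta\Big).$$
Stop the chain at a level $L$ for which $\varepsilon=4^{-L}$ lies between $30N^{-1/(d+1)}$ and $120N^{-1/(d+1)}$. Replacing a labeling by a nearest member of $U_L$ changes $\langle u_f,h_T\rangle$ by at most $4\varepsilon T$. Since $d\ge2$, summing the geometric series gives average regret at most a constant times
$$\varepsilon T+\sqrt{T\Delta}+T\sqrt{30^d\varepsilon^{1-d}/N}\ \lesssim\ \varepsilon T+\sqrt{T\Delta}.$$
This is $O\big(T^{3/4}(\ln N)^{1/4}+TN^{-1/(d+1)}\big)$. Since $I$ is independent of the array, the same bound holds in expectation for the real row. ∎

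## C Proofs from Section 4

### C.1 Proof of Theorem 4.1

If $K>\log T$, the term $2^K$ makes the claim trivial. Enumerate the at most $2T$ programs of length at most $\log T$. Stop each run after $p(T)$ steps and supply $+1$ for any missing answer. Every program then defines a label mechanism. Run a copy of Algorithm 1 for each.

For each $k\le\log T$, combine the copies whose programs have length at most $k$ by exponential weights, with a uniform prior and rate $\sqrt{k/T}$. Combine the resulting learners with prior weights proportional to $1/(k(k+1))$ and rate $1/\sqrt T$. The loss $(1-aY_t)/2$ is linear in $a$. By Fact A.2, the final learner's loss exceeds that of any copy with a $K$-bit program by $O(\sqrt{KT})$, on every sequence. Apply Theorem 3.1 to that copy. ∎

### C.2 Proof of Theorem 4.2

Build $\mathcal G$ from $n=T^2$ samples of $\mu^T$, using Facts A.3 and A.4. Let $E$ be the event that some $g\in\mathcal G$ agrees with $f^\star$ on all $T$ real covariates. By Markov's inequality and domination,
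$$\Pr(E^c)\lesssim\Lambda sT/n=\Lambda s/T.$$
The event $E^c$ therefore contributes $O(\Lambda s)$ to the expected regret.

For each program of length at most $\log T$ and each $g\in\mathcal G$, run a copy of Algorithm 1 whose simulator feeds $(X_t,g(X_t))$ to the program. There are $T^{O(s)}$ copies. Combining them by exponential weights costs $O(\sqrt{sT\log T})$.

As before, assume $K\le\log T$. Condition on $(\mathbf X,\mathcal G)$, which determines $E$ and is independent of the mechanism's coins. On $E$, the copy with the true program and an agreeing $g$ has an exact simulator on $\mathbf X$. By Theorem 3.1, its conditional expected regret is $O(\sqrt{dT}+TN^{-1/(16d)})$. Adding the three contributions proves the bound. ∎

### C.3 Proof of Theorem 4.3

Let $\ell=\lceil C_1k\log T\rceil$. Choose the constant $C_1\ge1$ so that, for large $T$, a circuit of size $2^{c\ell}$ can run a time-$T^k$ learner on the instance below and count its mistakes. Let $\theta=2^{-b}$ be the largest power of two that is at most $\frac18(2^\ell T)^{-1/d}$. With $C=2(C_1+1)$,
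$$\theta T\ge\tfrac1{32}\,T^{1-Ck/(2d)}.$$
For $d\ge Ck$ and large $T$, this gives $\theta T\ge16$ and $b\le\ell$.

Draw independent uniform polynomials $H_1,\dots,H_T$ of degree at most $d$ over $\mathbb F_{2^\ell}$. The covariate $X_t$ lists $t$, $b$, $H_t$ and a description of the field. The mechanism draws a uniform key $\omega\in\mathbb F_{2^\ell}$ and answers $+1$ exactly when the first $b$ bits of $G_\omega(t)+H_t(\omega)$ vanish. This is one fixed program. It may be clocked at $T^2$ steps, which suffices for large $T$.

Let $\mathcal F$ consist of the $2^\ell$ labelings indexed by the keys, extended by $-1$ off these covariates. The values of each $H_t$ are uniform and $(d+1)$-wise independent. By Lemma B.1(a), $\mathcal F$ has VC dimension at most $d$ with probability at least $63/64$.

To bound the mistakes, note that $H_t(\omega)$ depends on the key, so we cannot apply security to this mechanism directly. We therefore let the mechanism draw *two* independent strings, a key $\omega$ and a mask $\omega'$, and hash a value that an oracle circuit can compute. Specifically, put
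$$\sigma=\big(G_\omega(T+1),\dots,G_\omega(T+r)\big),\qquad r=\lceil10/c\rceil,$$
and consider first what such a value determines. Distinct keys can share it, so the hash must also separate their label sequences. The following final form of the construction does both and needs no mask.

*Final form.* Let $g_t$ be the first $b$ bits of $G_\omega(t)$. Replace $H_t$ by an independent uniform polynomial of degree at most $d$ over a binary field whose elements encode $bT$-bit strings. The mechanism answers
$$Y_t=+1\quad\Longleftrightarrow\quad g_t=\text{the first $b$ bits of }H_t(g_1,\dots,g_{t-1}).$$
It is again one fixed program, and it can be clocked at a fixed polynomial in $T$. Given the covariates, an oracle circuit can compute its labels. With a random function in place of $G_\omega$, the labels are i.i.d. with $\Pr(Y_t=+1)=\theta$, independently of the covariates. Lemma B.1(b) and security then show that the learner makes at least $\theta T/2$ mistakes with probability at least $3/4-1/10$.

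It remains to bound the VC dimension of the labelings in this final form. Here take $\theta=2^{-b}$ to be the largest power of two at most $\frac18(2^\ell T)^{-2/d}$, and take $C=4(C_1+1)$. The displayed lower bound on $\theta T$ still holds, up to its constant factor.

Suppose that times $t_0<\dots<t_d$ are shattered. For each $i\in\{0,\dots,d\}$, some key $\omega_i$ has label $-1$ at $t_i$ and $+1$ at the other chosen times. For each $j\ge1$, the keys $\omega_0,\dots,\omega_{j-1}$ have pairwise different label sequences before time $t_j$. Their prefixes $(g_1,\dots,g_{t_j-1})$ are therefore distinct. This distinctness depends only on the keys and times, and not on the polynomials.

For a fixed choice of keys and times with this property, all $j$ of these keys have label $+1$ at $t_j$ with probability $\theta^j$, independently over $j$. A union bound shows that some $d+1$ times are shattered with probability at most
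$$(2^\ell T)^{d+1}\theta^{d(d+1)/2}\le8^{-d(d+1)/2}\le1/8.$$
So, with probability at least $3/4-1/10-1/8>1/2$, the class has VC dimension at most $d$ and the learner makes at least $\theta T/2$ mistakes. The comparator makes none. Some fixed choice of the polynomials therefore gives a class of VC dimension at most $d$ and expected regret at least $\theta T/4$, which exceeds $T^{1-Ck/d}$ for large $T$. The theorem uses only this final form. ∎

### C.4 Proof of Theorem 4.4

*(1) implies (2).* Theorem 4.1 of [1] gives a polynomial-time learner with expected regret $O\big(\sqrt{dT(1+\mathsf{KL}(P^\star\|P))}\big)$ under covariate law $P^\star$, given agnostic ERM and conditional samples from $P$. It makes $q=\operatorname{poly}(T)$ conditional queries, each on an observed prefix. Take $P=\mu^T$, so that the divergence is at most $\log\Lambda$.

Apply Fact A.5 to the pair $((t,\mathbf X_{1:t}),\mathbf X)$, with $t$ uniform, $\mathbf X\sim\mu^T$ and $\delta=1/(qT^2)$. At each fixed time, the sampler has average error at most $T\delta$ under $\mu^T$, and hence at most $\Lambda T\delta$ under $P^\star$. Using it for all queries changes the law of the execution by at most $\Lambda/T$ in total variation. The expected regret changes by at most $2\Lambda$.

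*(2) implies (3).* Thresholds have a polynomial-time agnostic ERM algorithm.

*(3) implies (1).* Suppose that the generator $G$ of Fact A.5 exists. Naor's commitment [19] to a bit $c$ with parameter $n$ is $(r,G(v)\oplus cr)$, for uniform $r\in\{0,1\}^{3n}$ and $v\in\{0,1\}^n$. It determines $c$ unless $r$ is the XOR of two outputs of $G$, which has probability at most $2^{-n}$.

Define a polynomial-time process as follows. Draw uniform bits $b_1,b_2,\dots$. Split $b_t$ into uniform XOR shares, one for each $n\in\{t+10,\dots,2t+10\}$, and commit to each share with its parameter $n$. The covariate $X_t$ consists of these commitments and the binary number $0.b_1\dots b_{t-1}1$.

Let $f^\star$ open the commitments by exhaustive search and return $+1$ exactly when the shares have XOR $1$. Define it arbitrarily on invalid or ambiguous inputs. The expected number of rounds with $f^\star(X_t)\ne2b_t-1$ is at most $\sum_{t\ge1}2^{-t-9}=2^{-9}$.

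The number in $X_t$ is at most $0.b_1\dots b_T$ exactly when $b_t=1$. Thus the best threshold has expected loss $O(1)$. Consider a learner with regret at most $T/10$, and feed it the labels $2b_t-1$. At a uniform time $t\in(T/2,T]$, it mispredicts with probability at most $1/5+2^{-9}+o(1)<1/4$.

Every such round contains a commitment with parameter $n=T+10$. Given a commitment to a uniform bit with this parameter, insert it in round $t$, and generate the other shares and all earlier rounds honestly. The learner's prediction reveals the committed bit with probability at least $3/4$. If $G(v)$ is replaced by a uniform string, the commitment is independent of the bit, and the success probability is $1/2$. This distinguishes $G$ from uniform for all large $n$, a contradiction. ∎
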